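\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ham}{\mathcal{H}}

\begin{document}
\centerline{\textbf{\large Exponential Turnpikes and a Sharp Uniqueness Estimate}}
\centerline{\textbf{\large for a Mean-Field Game of Networks Security}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
\noindent
We study the mean-field game of Katsikas and Kolokoltsov on an $n\times m$ array of states, with arbitrary positive pressure rates and small or zero discounting. We prove that every time-dependent solution, for any initial and terminal data, follows an exponential turnpike in each of three cases: (A) the execution rate of decisions is fixed, interaction is weak, and the undiscounted game without interaction has a unique stationary distribution; (B) execution is arbitrarily fast, interaction is weak, the rewards are generic and the switching fees obey the strict triangle inequality; (C) interaction has any strength, one behaviour is dominant and the fees are large enough. For a fixed execution rate, generic rewards and a small interaction coefficient $\delta_{int}$, the solution is unique for all horizons and initial distributions, provided that the terminal payoff avoids a set of measure $O(\delta_{int})$ in a given box. An example shows that this order is optimal.
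\end{abstract}

\section{Introduction}

A computer owner exposed to a bot-net chooses a level of protection, but not the level of infection that follows. An official chooses how far to comply with the rules, while promotion is decided by superiors and influenced by colleagues. In both situations each individual plans against a forecast of the whole population, and the forecast must agree with the plans. Such equilibria are hard to compute, so one usually works with stationary ones. This is justified if all equilibria on a long horizon spend most of their time near the stationary one, which is then called a turnpike.

We consider this question for the model of \citet{KK}. An agent's state consists of one of $n$ hierarchy levels and one of $m$ behaviours. The level changes under the pressure of a principal, in the sense of \citet{Kol}, and through binary interactions of strength $\delta_{int}$. The behaviour is chosen by the agent, who pays a fee for each switch and whose decisions are executed at rate $\lambda$. Payoffs are discounted at rate $\delta_{dis}$. This is a mean-field game (MFG), see \citet{LL} and \citet{HMC}, which grew out of the models of corruption and bot-net defence of \citet{KM17} and \citet{KB}.

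The closest earlier results are Theorem 4.1 of \citet{KM18}, for two levels and no fees, and the main theorem of \citet{KK}. Both assume weak interaction and an ordering of the pressure rates. Both take the terminal payoff in a cone, and look only for a solution whose control is constant in time. The second also assumes detailed balance and $n=m$, and is stated in the main order in $\delta_{dis}$, with $\delta_{int}=\delta_{dis}^2$. It asserts that there is a solution in which nobody switches, and that from any initial distribution it approaches a state concentrated on the behaviour with the best mean reward. This needs correcting, because without switching the mass of each behaviour is conserved. A turnpike theorem for arbitrary initial data has to allow switching, and we shall see that the turnpike may occupy several behaviours.

The general results known to us do not cover the model. \citet{GMS} obtain a trend to equilibrium on finite state spaces under convexity and monotonicity hypotheses. \citet{CP} and \citet{CCDE} prove exponential turnpike estimates beyond the monotone case, for diffusions and under uniform convexity assumptions. Uniqueness for all horizons is obtained by \citet{CDF} under a monotonicity condition, and by \citet{YAB} with entropy regularization and a large discount rate. In our setting there is no monotonicity, the discount may vanish, and the best reply is discontinuous. For finite action sets, \citet{DGG} prove existence of equilibria, and \citet{Neu} proves that stationary equilibria generically persist under perturbation. For generic properties of first order games see \citet{BN}.

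We prove two theorems. They require positive pressure rates and small or zero discounting, but no detailed balance, no ordering of rates, and no relation between $n$ and $m$ or between $\delta_{int}$ and $\delta_{dis}$.

Theorem \ref{thm:turnpike} gives exponential turnpike estimates for \emph{every} solution of the full system and \emph{every} terminal payoff. For fixed $\lambda$ and weak interaction, its hypothesis is that the game with $\delta_{int}=\delta_{dis}=0$ has one stationary distribution. This is also necessary for the conclusion, and it holds for all rewards outside finitely many hyperplanes. If the fees satisfy the strict triangle inequality, then for generic rewards the estimates are uniform as $\lambda\to\infty$. If one behaviour is dominant and the fees are large enough, in the sense of finitely many linear inequalities, neither weak interaction nor fast execution is needed.

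Theorem \ref{thm:unique} concerns uniqueness among all solutions, for fixed $\lambda$, generic rewards and weak interaction. In any box, the terminal payoffs for which uniqueness fails for some horizon and some initial distribution have measure $O(\delta_{int})$. Proposition \ref{prop:sharp} shows that this order is attained. In particular, weak interaction alone does not give uniqueness, even for terminal payoffs in the cone of \citet{KK}.

Several of our tools are classical. We use the value-loss idea of turnpike theory, see \citet{McK}, and the linear programming and span contraction methods for Markov decision processes, see \citet{Put}. For a single decision maker, optimal or nearly optimal policies that are stationary far from the horizon go back to \citet{Sha} and \citet{Lem}. Our main step is to show that on the turnpike states the optimal decisions become exactly stationary \emph{whatever the population does}, after a time that does not grow with $\lambda$ or $1/\delta_{dis}$. This allows the forward and backward equations to be treated one after the other.

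Section \ref{sec:model} sets up the consistency problem. Section \ref{sec:stat} introduces our assumptions and proves the stability of the candidate turnpike. Section \ref{sec:time} contains the two theorems and the lower bound, and Section \ref{sec:disc} comments on their scope.

\section{Formal Model}\label{sec:model}

Let $H=\{1,\dots,n\}$ be the set of levels and $B=\{1,\dots,m\}$ the set of behaviours, with $n,m\ge2$, and let $S=H\times B$. A typical state is $s=(i,j)$, and $s^k=(i,k)$ is the result of a switch to $k\in B$. Distributions $x$ on $S$ are row vectors in the simplex $\Sigma$, with the $\ell^1$ norm $\|\cdot\|$. Payoffs $g$ are column vectors, with the maximum norm $|\cdot|$, and $\osc g=\max g-\min g$. We abbreviate $\eps=\delta_{int}\ge0$ and $\delta=\delta_{dis}\in[0,1]$.

An agent moves from $(i,j)$ to $(i\pm1,j)$ at rate
\begin{equation}\label{eq:rates}
\alpha^\pm_{ij}(x)=q^\pm_{ij}+\eps\sum_{k\in B}q^{\pm k}_{ij}x_{ik}.
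\end{equation}
Rates that would lead out of $H$ vanish. All other pressure rates $q^\pm_{ij}$ are positive, and $q^{\pm k}_{ij}\ge0$. Let $Q(x)$ be the generator of these \emph{vertical} transitions. Given rewards $w_{ij}$ and downgrading fines $f^H_i$, the net income is $r_{ij}(x)=w_{ij}-f^H_i\alpha^-_{ij}(x)$. At $\eps=0$ we write $Q_0$ and $r^0$.

A switch from $j$ to $k$ costs $f^B_{jk}\ge0$, with $f^B_{jj}=0$. The gain from the choice $k$ in state $s=(i,j)$, and the Hamiltonian, are
\[
\psi_{sk}(g)=g_{s^k}-g_s-f^B_{jk},\qquad
\Ham_s(x,g)=r_s(x)+(Q(x)g)_s+\lambda\max_{k\in B}\psi_{sk}(g).
\]
A control assigns to each $s$ a probability vector $(u_{sk})_{k\in B}$, measurable in time. The choice $k=j$ means staying. Pure controls, the only ones considered by \citet{KK}, are a special case. Put
\[
(Q^u(x)g)_s=(Q(x)g)_s+\lambda\sum_ku_{sk}(g_{s^k}-g_s),\qquad
r^u_s(x)=r_s(x)-\lambda\sum_ku_{sk}f^B_{jk}.
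\]
The \emph{time-dependent consistency problem} on $[0,T]$ consists of the kinetic and Hamilton--Jacobi--Bellman equations
\begin{align}
\dot x&=xQ^u(x),& x(0)&=x^0\in\Sigma,\label{eq:kin}\\
-\dot g+\delta g&=\Ham(x,g),& g(T)&=z\in\mathbb R^S,\label{eq:hjb}
\end{align}
and the requirement that $u$ be \emph{optimal}: for all $s$ and almost all $t$, the vector $u_s(t)$ is supported on the maximizers of $k\mapsto\psi_{sk}(g(t))$. Statements about controls and derivatives are always meant almost everywhere. For any continuous path $x(\cdot)$ in $\Sigma$, equation \eqref{eq:hjb} has a unique solution, which is the value function of an agent facing that path.

A \emph{stationary solution} is a time-independent quadruple $(x,\rho,h,u)$, with $u$ optimal for $h$, such that
\begin{equation}\label{eq:stat}
xQ^u(x)=0,\qquad \rho\one+\delta h=\Ham(x,h),\qquad h_{11}=0.
\end{equation}
It gives a time-dependent solution on every interval, with $g=h+\phi(t)\one$ and $-\dot\phi+\delta\phi=\rho$. For $\delta>0$ the stationary payoff is $h+\delta^{-1}\rho\one$, and for $\delta=0$ the number $\rho$ is the average payoff.

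Existence is standard, compare \citet{DGG}. We give the argument in the form needed later. A \emph{best reply} to $u$ is an optimal control along the solution of \eqref{eq:kin} driven by $u$.

\begin{proposition}\label{prop:exist}
Fix $T$, $x^0$ and $z$. If a nonempty, convex, weak-$*$ closed set of controls contains all best replies to its elements, then it contains the control of a solution. In particular, a solution always exists.
\end{proposition}

\begin{proof}
The controls form a convex set which is compact and metrizable in the weak-$*$ topology of $L^\infty$. Equation \eqref{eq:kin} is affine in $u$ and its solutions are uniformly Lipschitz, so $u\mapsto x$ is continuous into the uniform norm. By Gronwall's lemma, so is $u\mapsto g$. The best replies are the controls $u'$ with
\[
\int_0^T\sum_s\Bigl(\max_k\psi_{sk}(g)-\sum_ku'_{sk}\psi_{sk}(g)\Bigr)dt=0 .
\]
This correspondence has nonempty convex values and a closed graph. Such a correspondence from a nonempty compact convex set to itself has a fixed point \citep{Gli}.
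\end{proof}

\section{Stationary Problem}\label{sec:stat}

We begin with a bound that holds for all data.

\begin{lemma}\label{lem:osc}
Given $\eps_0,\lambda_0>0$, there are $C,\gamma>0$ such that the following holds for $\eps\le\eps_0$, $\lambda\ge\lambda_0$ and $\delta\in[0,1]$. Along any continuous path, the solution of \eqref{eq:hjb} satisfies
\[
\osc g(t)\le C+Ce^{-\gamma(T-t)}\osc z .
\]
For each $x\in\Sigma$, the last two equations of \eqref{eq:stat} have a solution with $|\rho|+|h|\le C$.
\end{lemma}

\begin{proof}
Let $s'$ maximize $g(t)$. Consider an agent who, from time $t-1$ on, always chooses the behaviour of $s'$. He pays at most one fee, and is in $s'$ at time $t$ with probability at least some $p_0>0$, uniformly in the parameters. Hence
\[
\min g(t-1)\ge e^{-\delta}\bigl(\min g(t)+p_0\osc g(t)\bigr)-C,\qquad
\max g(t-1)\le e^{-\delta}\max g(t)+C .
\]
So $\osc g(t-1)\le(1-p_0)\osc g(t)+C$. Over shorter intervals the same holds with $p_0=0$, and iteration gives the first claim.

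For $\delta>0$ and constant $x$, the infinite-horizon value $g$ satisfies $\delta g=\Ham(x,g)$ and $|\delta g|\le|r(x)|$. It solves \eqref{eq:hjb} with $z=g$ for every $T$, so $\osc g\le C$. Take $\rho=\delta g_{11}$ and $h=g-g_{11}\one$. A subsequential limit gives the case $\delta=0$.
\end{proof}

Consider now the game with $\eps=\delta=0$. Let $\theta\ge0$ stand for $1/\lambda$, so that $\theta=0$ means instantaneous execution. For $\rho\in\mathbb R$, $h\in\mathbb R^S$ and $s=(i,j)$, define the \emph{gaps}
\begin{equation}\label{eq:gaps}
G_{sj}=d_s:=\rho-r^0_s-(Q_0h)_s,\qquad G_{sk}=\theta d_s-\psi_{sk}(h)\quad(k\ne j).
\end{equation}
For $\theta>0$, the second equation of \eqref{eq:stat} says that $\min_kG_{sk}=0$ for every $s$.

A \emph{pattern} is a set $R=H\times B_0$, with $\emptyset\ne B_0\subseteq B$, together with a map $a:R\to B_0$, viewed as a pure control on $R$. The pairs $(s,a(s))$ with $s\in R$ are called \emph{prescribed}. A state $s=(i,j)\in R$ is \emph{resting} if $a(s)=j$. Otherwise it is \emph{moving}, with target $s^{a(s)}$. The graph of the pattern has an edge from each moving state to its target, and edges from each state of $R$ to its vertical neighbours. When $\theta=0$, vertical edges are drawn only from resting states.

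\begin{assumption}\label{as:one}
For the given $\theta$, there are $(\rho,h)$ and a pattern $(R,a)$ such that:
\begin{enumerate}
\item[(i)] the gaps of the prescribed pairs vanish, and those of all other pairs in $S\times B$ are positive;
\item[(ii)] some state $o\in R$ can be reached in the graph from every state of $R$;
\item[(iii)] if $\theta=0$, then $o$ and the targets of all moving states are resting.
\end{enumerate}
\end{assumption}

The next result explains this assumption and shows that it rarely fails.

\begin{proposition}\label{prop:generic}
(a) For $\theta=1/\lambda>0$, Assumption \ref{as:one} holds if and only if all stationary solutions with $\eps=\delta=0$ have the same distribution $x$.

(b) Let $\theta>0$, or let $\theta=0$ and $f^B_{jl}<f^B_{jk}+f^B_{kl}$ whenever $j\ne k$ and $k\ne l$. With the other data fixed, Assumption \ref{as:one} holds with $R=S$ for all $w\in\mathbb R^S$ outside finitely many affine hyperplanes.
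\end{proposition}

\begin{proof}
(a) Put $\eps=\delta=0$. Maximizing $x\cdot r^u$ subject to $xQ^u_0=0$ is a linear programme in the probability vector $y_{sk}=x_su_{sk}$. Its dual is to minimize $\rho$ subject to all gaps being nonnegative. Any $(\rho,h)$ solving the second equation of \eqref{eq:stat} is dual optimal, because an invariant distribution of an optimal control satisfies complementary slackness. Such a pair exists by Lemma \ref{lem:osc}. Hence the optimal $y$ are exactly those that come from stationary solutions.

Under Assumption \ref{as:one}, its pair $(\rho,h)$ is dual optimal for the same reason. So every optimal $y$ is carried by the prescribed pairs, and it is unique by (ii).

Conversely, suppose that $x$ is unique. By strict complementarity \citep{GT}, there are primal and dual optimal solutions with $y_{sk}>0$ exactly when $G_{sk}=0$. The support $R$ of $x$ is a union of recurrent classes of $Q_0^u$, and each class is a union of columns $H\times\{j\}$. Each class carries an optimal solution, so there is only one. Suppose that $u_s$ charges two choices $k\ne l$ at some $s\in R$. Shifting a little weight from $k$ to $l$ gives a control $u'$ whose invariant distribution on $R$ is again optimal, hence equal to $x$. But $x(Q_0^{u'}-Q_0^u)\ne0$, a contradiction. So $u$ is pure on $R$, and it is the required pattern.

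(b) Lemma \ref{lem:osc} gives $(\rho,h)$ with $\min_kG_{sk}=0$ for all $s$; for $\theta=0$, let $\lambda\to\infty$ along a subsequence. At every state pick a choice $a(s)$ with zero gap, preferring a switch if there is one. There are finitely many maps $a$, so we may fix one. Note that $w-r^0$ is a fixed vector.

Let $\theta>0$. The equations $G_{s,a(s)}=0$ express $r^0$ as an affine function of $\rho$ and of $h$ modulo constants, that is, of $|S|$ parameters. A second zero gap at $s$ gives $\psi_{sk}(h)=\psi_{sl}(h)$ for some $k\ne l$. This confines the parameters, and hence $r^0$, to a hyperplane.

Let $\theta=0$. The target of a switch with zero gap is resting. Indeed, two successive such switches $j\to k\to l$ would give $\psi_{sl}(h)>0$ by the triangle inequality, which is impossible. Now $r^0=\rho\one-Q_0h-d$ is again an affine function of $|S|$ parameters: $\rho$, the values of $h$ at resting states modulo constants, and the values of $d$ at moving states. A second zero gap either says that $d_s=0$ at a moving state, or fixes the difference of $h$ at two resting states. Again $r^0$ lies in a hyperplane.

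Finally, suppose that (ii) fails, so that the graph has two disjoint closed classes. Each carries an invariant distribution of the chain controlled by $a$; for $\theta=0$ we mean the chain on resting states with instantaneous switches. Averaging the equations $G_{s,a(s)}=0$ shows that the mean income net of fees equals $\rho$ in both classes. This is a nontrivial affine equation for $r^0$. If (ii) holds and $o$ is moving, we may replace $o$ by its target.
\end{proof}

Our second assumption allows strong interaction. Given $\eps_0>0$ and $b\in B$, let
\[
K_n=\frac1{q^-_{nb}},\qquad
K_i=\frac{1+\bigl(q^+_{ib}+\eps_0\max_kq^{+k}_{ib}\bigr)K_{i+1}}{q^-_{ib}}\quad(1<i<n),\qquad
K=\sum_{i=2}^nK_i .
\]
For $\eps\le\eps_0$, the function $i\mapsto K_2+\dots+K_i$ has drift at most $-1$ under $Q(x)$ at each state $(i,b)$ with $i>1$. So $K$ bounds the mean time that an agent keeping behaviour $b$ needs to reach level $1$, along any path $x(\cdot)$.

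\begin{assumption}\label{as:two}
There are $b\in B$, $h\in\mathbb R^S$ and numbers $\rho_-\le\rho_+$ such that, for $\eps=\eps_0$, all $x\in\Sigma$ and all $i\in H$,
\begin{gather*}
\rho_-\le\bigl(r(x)+Q(x)h\bigr)_{ib}\le\rho_+,\qquad
\bigl(r(x)+Q(x)h\bigr)_{ij}<\rho_-\quad(j\ne b),\\
f^B_{jk}>h_{ik}-h_{ij}+K(\rho_+-\rho_-)\quad(j\ne k).
\end{gather*}
\end{assumption}

It suffices to check these inequalities at the vertices of $\Sigma$. They remain true for $\eps\le\eps_0$, since the rates at level $i$ depend only on $(\eps x_{ik})_k$. However large $\eps_0$ is, they hold with $h=0$ if there are no fines, $\min_iw_{ib}$ exceeds all rewards of the other behaviours, and the fees are large enough.

\begin{remark}
For each $j$ solve $r^0+Q_0h=\rho_j\one$ on the column $H\times\{j\}$, so that $\rho_j$ is the mean income of behaviour $j$. Suppose that $\rho_b>\rho_j$ for $j\ne b$, and that $f^B_{jk}>\max_i(h_{ik}-h_{ij})$ for $j\ne k$. Then Assumption \ref{as:two} holds for small $\eps_0$, with $\rho_\pm=\rho_b\pm O(\eps_0)$. Under detailed balance, $q^+_{ij}=q^-_{i+1,j}$, we have $\rho_j=\sum_ir^0_{ij}/n$, and the turnpike found below has $x^*_{ib}=1/n+O(\eps)$ and $\rho^*=\rho_b+O(\eps+\delta)$. This recovers the stationary solution of \citet{KK}.
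\end{remark}

Some condition on the fees is needed for that conclusion.

\begin{example}
Let $n=m=2$ and $q^+_{1j}=q^-_{2j}=1$, with no fines and both fees equal to $f$. Let $q^{+2}_{12}=1$ be the only nonzero interaction rate. List the states in the order $11,21,12,22$, and let $w=(2,2,-1,3)$. All hypotheses that \citet{KK} place on the data hold, with $b=1$. Subtracting a constant from all rewards affects neither $x$ nor $u$, so we compute with $w=(0,0,-3,1)$.

For $0<f<1/2$, Assumption \ref{as:one} holds with $\theta=0$, $R=S$, $a(i,j)=i$, $\rho=\frac12-f$ and $h=(0,\frac12-f,-f,\frac12)$. The four gaps that are not prescribed equal $1-2f$, $3-2f$, $2f$ and $2f$. For large $\lambda$ and small $\eps,\delta$, the turnpike of Theorem \ref{thm:turnpike} thus has about half of its mass on each of $(1,1)$ and $(2,2)$, and the agents keep switching.

For $f=1$, Assumption \ref{as:one} holds with $\theta=1$, $R=S$, $a\equiv1$, $\rho=0$ and $h=(0,0,-\frac83,-\frac43)$.
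\end{example}

From now on $\eps\in[0,\eps_0]$ and $\delta\in[0,\delta_0]$, and we are in one of three cases.
\begin{itemize}
\item[(A)] $\lambda=\lambda_0$ is fixed, and Assumption \ref{as:one} holds with $\theta=1/\lambda$. The thresholds $\eps_0,\delta_0>0$ will be chosen small.
\item[(B)] Assumption \ref{as:one} holds with $\theta=0$, and $\lambda\ge\lambda_0\ge1$. The thresholds $\eps_0,\delta_0,1/\lambda_0>0$ will be chosen small.
\item[(C)] $\eps_0,\lambda_0>0$ are given, Assumption \ref{as:two} holds, and $\lambda\ge\lambda_0$. Only $\delta_0>0$ will be chosen small. Here we set $R=H\times\{b\}$, $a\equiv b$ and $o=(1,b)$.
\end{itemize}
The positive constants $C,c,\gamma$, and those in $O(\cdot)$, may change from line to line. They do not depend on $T$, $x^0$, $z$, the path $x(\cdot)$, or the values of $\eps,\delta,\lambda$ in these ranges. In each case, the total rate of leaving $o$ under the control $a$ is at most $C$.

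Along a continuous path $x(\cdot)$, let $P_{t,t'}$ be the transition matrices of $Q^a(x(\cdot))$ on $R$. Then
\begin{equation}\label{eq:doeblin}
P_{t,t+1}(s,o)\ge p_0>0\qquad(s\in R).
\end{equation}
To see this, follow a simple path of the graph from $s$ to $o$. Each step is taken first, and within time $1/|S|$, with probability bounded below. This remains true in (B), where the path leaves moving states only by their switch. The chain then stays in $o$ with probability at least $e^{-C}$. By Doeblin's argument, for $\varphi\in\mathbb R^R$ and row vectors $y$ with zero sum,
\begin{equation}\label{eq:mix}
\osc(P_{t,t'}\varphi)\le Ce^{-\gamma(t'-t)}\osc\varphi,\qquad
\|yP_{t,t'}\|\le Ce^{-\gamma(t'-t)}\|y\| .
\end{equation}

\begin{lemma}\label{lem:stable}
There is a distribution $x^*$ on $R$ with $x^*Q^a(x^*)=0$. Every absolutely continuous path $\hat x$ of distributions on $R$ with $d\hat x/dt=\hat xQ^a(\hat x)+\zeta$ satisfies
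\[
\|\hat x(t)-x^*\|\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-t')}\|\zeta(t')\|\,dt' .
\]
\end{lemma}

\begin{proof}
For large $\Lambda$, the map $x\mapsto x+xQ^a(x)/\Lambda$ preserves the distributions on $R$, so Brouwer's theorem gives $x^*$. Let $y=\hat x-x^*$. Both $y$ and $\zeta$ have zero sum.

In (A) and (B), write $\dot y=yQ^a(\hat x)+x^*(Q(\hat x)-Q(x^*))+\zeta$. The middle term has zero sum and norm at most $C\eps\|y\|$. For small $\eps_0$, the claim follows from \eqref{eq:mix}, Duhamel's formula and Gronwall's lemma.

In (C), the flux from $(i,b)$ to $(i\pm1,b)$ is $q^\pm_{ib}\hat x_{ib}+\eps q^{\pm b}_{ib}\hat x_{ib}^2$. Subtracting the flux of $x^*$ gives $\dot y=y\widetilde Q(t)+\zeta$, where $\widetilde Q(t)$ is the birth and death generator with rates
\[
q^\pm_{ib}+\eps q^{\pm b}_{ib}\bigl(\hat x_{ib}(t)+x^*_{ib}\bigr).
\]
These are bounded above and away from zero, so \eqref{eq:mix} holds for $\widetilde Q$, and Duhamel's formula applies with no smallness condition. This is the familiar $\ell^1$ contraction of monotone conservative systems.
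\end{proof}

\section{Time-dependent Problem}\label{sec:time}

We first study one agent facing an arbitrary continuous path $x:[0,T]\to\Sigma$, which need not solve \eqref{eq:kin}. We compare his payoff with a reference payoff $v(t)$. For a Lipschitz function $v:[0,T]\to\mathbb R^S$, define the \emph{losses}
\begin{equation}\label{eq:loss}
\ell_{sk}=D_s-\lambda\psi_{sk}(v),\qquad\text{where}\quad D=-\dot v+\delta v-r(x)-Q(x)v .
\end{equation}
The prescribed pairs must have exactly zero loss, since an error of order $\eps$ would accumulate over a long horizon.

\begin{lemma}\label{lem:loss}
The thresholds and a constant $\kappa>0$ can be chosen so that, for every continuous path, there is a Lipschitz $v$ with $\osc v\le C$ and the following losses. Prescribed pairs have zero loss. For all other pairs, with $s=(i,j)$, we have $\ell_{sj}\ge\kappa$, and $\ell_{sk}\ge\lambda\kappa$ if $k\ne j$.
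\end{lemma}

\begin{proof}
Put $\tilde h=h$, except that in (B) we put $\tilde h_s=h_s-d_s/\lambda$ at moving states. On $R$, let $v$ solve
\[
-\dot v+\delta v=r^a(x)+Q^a(x)v,\qquad v(T)=\tilde h .
\]
Then the prescribed pairs have zero loss. On $R$ we have $v=\tilde h+\varphi$, where
\begin{equation}\label{eq:corr}
-\dot\varphi+\delta\varphi=Q^a(x)\varphi+\chi,\qquad\varphi(T)=0,\qquad
\chi=r^a(x)+Q^a(x)\tilde h-\delta\tilde h .
\end{equation}
It remains to extend $\varphi$, and with it $v=\tilde h+\varphi$, to $S$.

\emph{Cases (A) and (B).} Let $\eta=\eps+\delta$ in (A), and $\eta=\eps+\delta+1/\lambda$ in (B). The prescribed gaps vanish, so $\chi=\rho\one+O(\eta)$. In (B) this uses $\lambda\psi_{s,a(s)}(\tilde h)=d_s$ at moving states. By \eqref{eq:mix}, the oscillation of $\varphi$ on $R$ is $O(\eta)$. Put $\varphi_s=\varphi_o$ outside $R$. We claim that
\begin{equation}\label{eq:rate}
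-\dot\varphi_s+\delta\varphi_s=\rho+O(\eta)\qquad(s\in S).
\end{equation}
This follows at once from \eqref{eq:corr}, except at a moving state $s$ in (B). Its target $s'$ is resting, so $y=\varphi_{s'}-\varphi_s$ satisfies $-\dot y+(\delta+\lambda)y=O(\eta)$ and $y(T)=0$. Hence $\lambda y=O(\eta)$, which proves \eqref{eq:rate}. It follows that $\ell_{sj}=D_s=d_s+O(\eta)$, and that $\ell_{sk}/\lambda=G_{sk}+O(\eta)$ for $k\ne j$. For small $\eta$, Assumption \ref{as:one}(i) gives the claim.

\emph{Case (C).} Here $\chi$ takes values in $[\rho_--\delta|h|,\rho_++\delta|h|]$, and $\varphi_s(t)$ is its expected discounted integral along the chain started from $s$ at time $t$. Run two chains independently until they meet, and together afterwards. They cannot cross, so they meet no later than the upper one reaches level $1$. Therefore the oscillation of $\varphi$ on $R$ is at most $K(\rho_+-\rho_-+2\delta|h|)$.

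Outside $R$ put $\varphi_s=\min_R\varphi$. For almost every $t$, this minimum has the same derivative as a minimizing coordinate, at which $Q(x)\varphi\ge0$. So $-\dot\varphi_s+\delta\varphi_s\ge\rho_--\delta|h|$ outside $R$. For small $\delta_0$, Assumption \ref{as:two} now gives $D_s\ge\kappa$ outside $R$, and $-\psi_{sk}(v)\ge\kappa$ for all $s$ and $k\ne j$. Since $D_s=0$ on $R$, the claim follows.
\end{proof}

The next lemma is the main step. Far from the horizon, an optimizing agent follows the pattern inside $R$, and is driven into $R$ from outside.

\begin{lemma}\label{lem:freeze}
After decreasing $\delta_0$, the following holds with $\tau=C(1+\osc z)$, for every continuous path, every $z$ and every optimal control $u$. On $[0,T-\tau]$ we have $\osc g\le C$ and $u=a$ on $R$. Moreover, on this interval there is a Lipschitz function $L(t)\in\mathbb R^S$, vanishing on $R$, such that
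\begin{equation}\label{eq:lyap}
c\le L_s\le C,\qquad \dot L_s+(Q^u(x)L)_s\le-c\qquad(s\notin R).
\end{equation}
\end{lemma}

\begin{proof}
The difference $W=v-g$ satisfies
\begin{equation}\label{eq:W}
-\dot W_s+\delta W_s=(Q(x)W)_s+\min_k\bigl\{\ell_{sk}+\lambda(W_{s^k}-W_s)\bigr\},
\end{equation}
and the minimizers are exactly the optimal choices. Let $N=|S|$ and
\[
\Gamma(t)=\max_RW(t)-\min_SW(t)\ge0 .
\]

\emph{Step 1: decay of $\Gamma$.} Fix $t$, and put $V(\sigma)=W(t-\sigma)-e^{-\delta\sigma}\min_SW(t)\,\one$. It satisfies \eqref{eq:W}, with $V'$ in place of $-\dot W$. The losses are nonnegative, so $V\ge0$. Using the prescribed choices gives $V'\le Q^a(x)V$ on $R$. Hence $\max_RV$ is nonincreasing, and $\Gamma(t-\sigma)\le\Gamma(t)$. For $t\ge N$, \eqref{eq:doeblin} also gives
\begin{equation}\label{eq:upper}
\max_RV(N)\le\Gamma(t)-p_0\bigl(\Gamma(t)-V_o(0)\bigr).
\end{equation}
We complement this with the lower bound
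\begin{equation}\label{eq:lower}
\min_SV(N)\ge c\min\{V_o(0),1\}.
\end{equation}

Let $\Lambda$ bound $\delta$ plus the total vertical rate at any state, and let $q>0$ be the least of the positive pressure rates. Fix $\beta\in(0,1]$. Suppose that $s\notin R$, or that $s\to s'$ is an edge of the graph and $V_{s'}\ge\beta$. By \eqref{eq:W}, $V_s'$ is a minimum of terms, one for each choice, with the following lower bounds:
\[
\begin{array}{ll}
\kappa-\Lambda V_s&\text{staying, not prescribed;}\\
\lambda(\kappa-V_s)-\Lambda V_s&\text{a switch, not prescribed;}\\
q\beta-\Lambda V_s&\text{staying, prescribed;}\\
\lambda(\beta-V_s)-\Lambda V_s&\text{the prescribed switch, if $s'$ is its target;}\\
q\beta-(\Lambda+\lambda)V_s&\text{the prescribed switch, if $s'$ is a vertical neighbour.}
\end{array}
\]
The last line occurs only in (A), where $\lambda$ is fixed. As $\lambda\ge\lambda_0$, there is $c_0\in(0,1)$ such that $V_s\le c_0\beta$ implies $V_s'\ge c_0\beta$. Consequently, if $V_{s'}\ge\beta$ on $[\sigma_0,N]$, then $V_s\ge c_0\beta$ on $[\sigma_0+1,N]$. Likewise $V_s\ge c_0$ on $[1,N]$ for $s\notin R$.

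At the state $o$, which is resting in (B) and (C), we have $V_o'\ge-CV_o$ whenever $V_o\le\kappa$. So $V_o\ge c\min\{V_o(0),1\}$ on $[0,N]$. Every state of $R$ is joined to $o$ by at most $N-1$ edges, and \eqref{eq:lower} follows by induction along them.

Since $0\le V_o(0)\le\Gamma(t)$, inequalities \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Gamma(t-N)\le\Gamma(t)-c\min\{\Gamma(t),1\}.
\]
Also $\Gamma(T)\le C+\osc z$. So for each $\Gamma_0\in(0,1]$ we have $\Gamma(t)\le\Gamma_0$ for $t\le T-\tau+1$, where $\tau=C(\Gamma_0)(1+\osc z)$ and $C(\Gamma_0)\ge1$. By Lemma \ref{lem:osc}, both $\osc g$ and $\osc W$ are bounded on $[0,T-\tau]$ by a constant $C_1$ independent of $\Gamma_0$. The next two steps fix a small $\Gamma_0\le\kappa/4$.

\emph{Step 2: the choices on $R$.} Let $s\in R$ and $t\le T-\tau+1$. In the braces of \eqref{eq:W}, the prescribed choice gives at most $\lambda\Gamma_0$, while a switch that is not prescribed gives at least $\lambda(\kappa-\Gamma_0)$. Such switches are therefore never optimal, which settles the resting states.

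Let $s$ be moving, with target $s'$, and put $y=W_{s'}-W_s$. Staying is excluded as soon as $\lambda y<\kappa$. In (A) it suffices to take $\Gamma_0<\kappa/\lambda$. In (B) the state $s'$ is resting, and $R$ is closed under vertical transitions, so \eqref{eq:W} gives
\[
-\dot y\le C\Gamma_0-\min\{\kappa,\lambda y\}.
\]
Take $C\Gamma_0\le\kappa/4$. Backwards in time, $y$ then decreases at speed at least $\kappa/4$ while $\lambda y\ge\kappa/2$. Since $y(T-\tau+1)\le\kappa/4$, we get $\lambda y\le\kappa/2$ on $[0,T-\tau]$.

\emph{Step 3: the function $L$.} Let $U=W-(W_o-2\Gamma_0)\one$, so that $\Gamma_0\le U\le C_1+2$. For $s\notin R$, equation \eqref{eq:W} and Step 2 give
\begin{align*}
\dot U_s+(Q^u(x)U)_s&=-\sum_ku_{sk}\ell_{sk}+\delta(W_s-W_o)+(Q^a(x)W)_o\\
&\le-\kappa\min\{1,\lambda_0\}+\delta_0C_1+C\Gamma_0 .
\end{align*}
The right-hand side is negative for small $\delta_0$ and $\Gamma_0$. Let $L=U$ outside $R$ and $L=0$ on $R$. Lowering the values on $R$ can only lower $(Q^u(x)U)_s$ for $s\notin R$, so \eqref{eq:lyap} holds.
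\end{proof}

We can now couple the two equations again.

\begin{theorem}\label{thm:turnpike}
In each of the cases (A), (B) and (C), the thresholds and constants $C,\gamma>0$ can be chosen so that the following holds for all $\eps,\delta,\lambda$ in the corresponding ranges.

A stationary solution exists, its components $(x^*,\rho^*,h^*)$ are unique, and $x^*$ is supported on $R$. For all $T>0$, $x^0\in\Sigma$ and $z\in\mathbb R^S$, the time-dependent problem has a solution. With $\tau=C(1+\osc z)$, every solution has $u=a$ on $R$ during $[0,T-\tau]$, and satisfies there
\begin{align}
\|x(t)-x^*\|&\le Ce^{-\gamma t},\label{eq:tx}\\
\osc\bigl(g(t)-h^*\bigr)&\le C\bigl(e^{-\gamma t}+e^{-\gamma(T-\tau-t)}\bigr).\label{eq:tg}
\end{align}
If $\delta>0$ and $g^*=h^*+\delta^{-1}\rho^*\one$, then on the same interval
\begin{equation}\label{eq:tl}
|g(t)-g^*|\le Ce^{-\gamma t}+\bigl(|z-g^*|+C\tau\bigr)e^{-\delta(T-\tau-t)} .
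\end{equation}

Conversely, if Assumption \ref{as:one} fails for $\theta=1/\lambda$, then at $\eps=\delta=0$ no distribution $x^*$ satisfies \eqref{eq:tx} for all solutions.
\end{theorem}

\begin{proof}
\emph{Existence.} Take $x^*$ from Lemma \ref{lem:stable}, the corresponding $(\rho^*,h^*)$ from Lemma \ref{lem:osc}, and a constant control $u^*$ optimal for $h^*$. The function $\tilde g=h^*+\phi(t)\one$, with $-\dot\phi+\delta\phi=\rho^*$, solves \eqref{eq:hjb} along the constant path $x^*$ for every $T$. By Lemma \ref{lem:freeze}, $u^*=a$ on $R$, so we have a stationary solution. Time-dependent solutions exist by Proposition \ref{prop:exist}.

Let $(x,g,u)$ be any of them. Since $\osc h^*\le C$, we can enlarge $\tau$ so that Lemma \ref{lem:freeze} applies to both $g$ and $\tilde g$. We work on $[0,T_1]$, where $T_1=T-\tau$.

\emph{The distribution.} Let $\mu(t)$ be the mass outside $R$. Nobody leaves $R$, so $\dot\mu\le0$, and $\dot L+Q^u(x)L$ vanishes on $R$. By \eqref{eq:lyap},
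\[
\frac d{dt}(x\cdot L)\le-c\mu,\qquad c\mu\le x\cdot L\le C\mu .
\]
Hence $\mu(t)\le Ce^{-\gamma t}$. Let $x_R$ be the restriction of $x$ to $R$, let $\mathbf e_o$ be the unit mass at $o$, and put $\hat x=x_R+\mu\mathbf e_o$. We have $\dot x_R=x_RQ^a(x)+\iota$, where the inflow $\iota\ge0$ has total mass $-\dot\mu$. So Lemma \ref{lem:stable} applies with
\[
\zeta=\iota+\dot\mu\,\mathbf e_o+x_R\bigl(Q(x)-Q(\hat x)\bigr)-\mu\,\mathbf e_oQ^a(\hat x),\qquad
\|\zeta\|\le-2\dot\mu+C\mu .
\]
Integrate the term with $\dot\mu$ by parts and use $\|x-\hat x\|=2\mu$. This gives \eqref{eq:tx}, with a smaller $\gamma$.

\emph{The payoff.} Let $\Delta=g-\tilde g$. Each of $u,u^*$ attains the maximum in its own Hamiltonian and is admissible in the other. Both payoffs have bounded oscillation, and the terms containing $\lambda$ do not depend on $x$. Therefore, coordinatewise,
\begin{equation}\label{eq:sandwich}
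Q^{u^*}(x^*)\Delta-C\|x-x^*\|\le-\dot\Delta+\delta\Delta\le Q^u(x)\Delta+C\|x-x^*\| .
\end{equation}
On $R$ both controls equal $a$, and $-\dot\Delta+\delta\Delta=Q^a(x)\Delta+O(e^{-\gamma t})$. Put
\[
\omega(t)=e^{-\gamma t}+e^{-\gamma(T_1-t)},\qquad Z=\Delta-\Delta_o\one .
\]
By \eqref{eq:mix}, $|Z_s|\le C\omega$ on $R$, and hence $|-\dot\Delta_o+\delta\Delta_o|\le C\omega$. Also $|Z(T_1)|\le C\omega(T_1)$. Outside $R$, \eqref{eq:sandwich} now gives
\[
-\dot Z+\delta Z-Q^u(x)Z\le C\omega .
\]
These bounds remain true if $\gamma$ is decreased. By \eqref{eq:lyap}, the function $Y=A\omega(\one+L)$ satisfies
\[
-\dot Y+\delta Y-Q^u(x)Y\ge A\omega\bigl(c-\gamma(1+C)\bigr)
\]
outside $R$. Take $\gamma$ small and then $A$ large. The comparison principle for the chain stopped on entering $R$ gives $Z\le Y\le C\omega$. The left inequality in \eqref{eq:sandwich}, with the function $L$ that belongs to $(x^*,u^*)$, gives $-Z\le C\omega$ in the same way. This proves \eqref{eq:tg}.

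For $\delta>0$, the constant $g^*$ solves the differential equation in \eqref{eq:hjb} on $[0,T]$ up to an error $O(\|x-x^*\|)$. By comparison,
\[
|g(t)-g^*|\le e^{-\delta(T-t)}|z-g^*|+C\int_t^Te^{-\delta(t'-t)}\|x(t')-x^*\|\,dt' .
\]
Splitting the integral at $T_1$ gives \eqref{eq:tl}.

\emph{Stationary uniqueness and the converse.} Any stationary solution gives time-dependent solutions for all $T$, with a fixed value of $\osc z$. Letting $t=T/2\to\infty$ in \eqref{eq:tx} and \eqref{eq:tg} shows that its components are $x^*$, $h^*$ and therefore $\rho^*$. If Assumption \ref{as:one} fails, Proposition \ref{prop:generic}(a) gives two stationary solutions with different distributions, and they cannot both satisfy \eqref{eq:tx}.
\end{proof}

We turn to uniqueness of the time-dependent solution. When $R=S$, all solutions with the same data have the same control until time $T-\tau$, so only a final interval of bounded length matters. There the best reply is sensitive to the population when two choices come close to a tie without crossing at a definite speed. A volume estimate in the spirit of Sard's theorem shows that few terminal payoffs lead to this. Recall that $R=S$ is generic by Proposition \ref{prop:generic}(b).

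\begin{theorem}\label{thm:unique}
Consider case (A) with $R=S$, and let $M>0$. There is a constant $C_M$ such that, for all $\eps\in(0,\eps_0]$ and $\delta\in[0,\delta_0]$, some closed set $\mathcal E\subseteq[-M,M]^S$ of Lebesgue measure at most $C_M\eps$ has the following property. If $z\in[-M,M]^S\setminus\mathcal E$, then for every $T>0$ and every $x^0\in\Sigma$ the time-dependent problem has exactly one solution. Its control is pure and changes finitely many times.
\end{theorem}

\begin{proof}
In this proof constants may depend on $M$ and $\lambda$. Fix one $\tau$ that serves all $|z|\le M$. At $\eps=0$ the Hamiltonian does not depend on $x$; call it $\Ham^0$. The vector field $F(y)=\Ham^0(y)-\delta y$ is globally Lipschitz. So its flow $\Phi_\sigma$ and the inverse $\Phi_{-\sigma}$ are Lipschitz, uniformly for $0\le\sigma\le\tau+1$. For $s=(i,j)$ and $k\ne l$, consider the switching function and its derivative along the flow,
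\[
p(y)=\psi_{sk}(y)-\psi_{sl}(y)=y_{ik}-y_{il}-f^B_{jk}+f^B_{jl},\qquad
p^\sharp(y)=F_{ik}(y)-F_{il}(y).
\]
Let $\mathcal N_\beta$ be the set of $y$ such that $|p(y)|\le\beta^2$ and $|p^\sharp(y)|\le\beta$ for at least one switching function. Put $\beta^2=A\eps$, with a large constant $A$ to be chosen. If $\beta>1$, take for $\mathcal E$ the whole box. Otherwise let
\[
\mathcal E=\{z:\ |z|\le M,\ \Phi_\sigma z\in\mathcal N_\beta\text{ for some }\sigma\in[0,\tau]\}.
\]
This set is closed. The constants below do not depend on $A$.

\emph{Step 1: the measure of $\mathcal E$.} Let $i'$ be a level adjacent to $i$. The coordinate $y_{i'k}$ appears in neither $p$ nor $F_{il}$, and $F_{ik}$ is affine in it, with a positive pressure rate as slope. Fix all coordinates except $y_{ik}$ and $y_{i'k}$. The bound on $p$ confines $y_{ik}$ to an interval of length $2\beta^2$. Given $y_{ik}$, the bound on $p^\sharp$ confines $y_{i'k}$ to an interval of length $O(\beta)$. So $\mathcal N_\beta$ has measure $O(\beta^3)$ in any fixed box.

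Along a trajectory, $p^\sharp$ is the derivative of $p$ and is Lipschitz. A trajectory that meets $\mathcal N_\beta$ therefore stays in $\mathcal N_{C\beta}$ for a time $\beta$. By Fubini's theorem and the Lipschitz bound on $\Phi_{-\sigma}$,
\[
\beta\operatorname{vol}(\mathcal E)\le\int_0^{\tau+1}\operatorname{vol}\{z:\ |z|\le M,\ \Phi_\sigma z\in\mathcal N_{C\beta}\}\,d\sigma\le C\beta^3 .
\]
Thus $\operatorname{vol}(\mathcal E)\le CA\eps$.

\emph{Step 2: the time spent near a tie.} Let $z\notin\mathcal E$, let $(x,g,u)$ be a solution, and put $y(\sigma)=g(T-\sigma)$ for $0\le\sigma\le\min\{\tau,T\}$. Then $y'=F(y)+O(\eps)$, and Gronwall's lemma gives
\begin{equation}\label{eq:close}
|y(\sigma)-\Phi_\sigma z|+|y'(\sigma)-F(\Phi_\sigma z)|\le C\eps .
\end{equation}
For large $A$, each function $\pi(\sigma)=p(y(\sigma))$ therefore satisfies $|\pi'|\ge\beta/2$ wherever $|\pi|\le\beta^2/2$. Since $x$ and $g$ are Lipschitz, $\pi'$ has a Lipschitz constant $C_2$. Cut the time interval into $O(1/\beta)$ pieces of length at most $\beta/(4C_2)$. On a piece that meets $\{|\pi|\le\beta^2/2\}$, the derivative $\pi'$ keeps its sign and has modulus at least $\beta/4$. Hence $\pi$ has finitely many zeros, which proves the claim about the control, and
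\begin{equation}\label{eq:tie}
\operatorname{meas}\{\sigma:\ |\pi(\sigma)|\le\eta\}\le C\eta/\beta^2\qquad(0\le\eta\le\beta^2/2).
\end{equation}

\emph{Step 3: comparison of two solutions.} Let $(\tilde x,\tilde g,\tilde u)$ be a second solution, and let $T_1=\max\{T-\tau,0\}$. By Theorem \ref{thm:turnpike}, $x=\tilde x$ on $[0,T_1]$. With suprema over $[T_1,T]$, put $\eta=2\sup|g-\tilde g|$. By \eqref{eq:close}, $\eta\le C\eps\le\beta^2/2$ for large $A$.

Whenever $|p(g(t))|>\eta$ for all switching functions, the maximizers for $g(t)$ and $\tilde g(t)$ are unique and coincide. By \eqref{eq:tie}, the controls differ for a total time of at most $C\eta/\beta^2$. Gronwall's lemma for \eqref{eq:hjb} and for \eqref{eq:kin} gives
\[
\eta\le C\eps\sup\|x-\tilde x\|\le C\eps\eta/\beta^2=C\eta/A .
\]
For large $A$ this forces $\eta=0$. Then $u=\tilde u$, and so $x=\tilde x$ and $g=\tilde g$ on all of $[0,T]$.
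\end{proof}

The exceptional set cannot be removed, and its order cannot be improved.

\begin{proposition}\label{prop:sharp}
Consider the Example with $f=\lambda=1$, to which Theorem \ref{thm:unique} applies, and let $T=\ln2$. There is $c>0$ such that, for all small $\eps>0$ and $\delta\ge0$, some set of terminal payoffs in $[-1,1]^S$ of measure at least $c\eps$ has the following property. For each $z$ in this set, there is an initial distribution with two different solutions, both with pure controls. These $z$ lie in the cone $\{\psi_{sk}(z)\le0\text{ for all }s,k\}$ of \citet{KK}.
\end{proposition}

\begin{proof}
\emph{Step 1: a tangency.} Let $\bar z=(1+\ln2)/2<1$ and $z^0=(0,0,\bar z,\bar z)$, an interior point of the cone. For $\eps=\delta=0$ and $z=z^0$, the solution of \eqref{eq:hjb} in backward time $\sigma=T-t$ is
\[
\bar g_{11}=\bar g_{21}=0,\qquad
\bar g_{12}=\bar z-\sigma-1+e^{-2\sigma},\qquad
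\bar g_{22}=\bar z-\sigma+1-e^{-2\sigma}.
\]
Three of the four switches have strictly negative gain on $[0,T]$. The fourth, from $(2,1)$ to $(2,2)$, has gain $\bar p=\bar z-\sigma-e^{-2\sigma}\le0$, which vanishes only at $T/2$. On $J=[\frac T2-\frac1{10},\frac T2+\frac1{10}]$ we have $|\bar p'|<\frac14$ and $\bar p''<-\frac32$.

Let $z$ be close to $z^0$, with $z_{22}\ge z_{12}$, and let $\eps,\delta$ be small. Along any path, $g$ is then $C^1$-close to $\bar g$. So only the fourth switch can be optimal, and only during $J$. Its gain is $p=g_{22}-g_{21}-1$. We have
\[
g_{22}''=g_{12}'-(1+\delta)g_{22}',\qquad g_{21}''=g_{11}'-(1+\delta)g_{21}'+(p^+)',
\]
where $p^+=\max\{p,0\}$. It follows that $p''\le-1$ on $J$. Thus $p$ has at most two zeros, and best replies are pure.

We may therefore restrict attention to controls given by one function $\nu(t)\in[0,1]$, supported in $J$, which is the weight of the fourth switch. Start with mass $\xi\in[0,\frac12]$ at $(2,2)$ and mass $1-\xi$ at $(2,1)$. Along the resulting path, let $\hat g$ be the payoff of an agent who never switches. Then $\hat g_{i2}=g_{i2}$, while $\hat g_{i1}$ does not depend on the path. Put
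\[
\hat p=\hat g_{22}-\hat g_{21}-1,\qquad\mathcal M(z,\xi,\nu)=\max_{[0,T]}\hat p .
\]
The function $\hat g$ is also close to $\bar g$. So this maximum is attained near $T/2$, and $\hat p''$ is bounded.

\emph{Step 2: behaviour $2$ gains from its own popularity.} We claim that
\begin{equation}\label{eq:herd}
\mathcal M(z,\tilde\xi,\nu)\ge\mathcal M(z,\xi,0)+c_1\eps\Bigl(\tilde\xi-\xi+\int\nu\,dt\Bigr)\qquad(0\le\xi\le\tilde\xi\le\tfrac12).
\end{equation}
Let $x,\tilde x$ be the paths for $(\xi,0)$ and $(\tilde\xi,\nu)$, with payoffs $g,\tilde g$. The differences $y_i=\tilde x_{i2}-x_{i2}$ solve
\[
\dot y_1=y_2-\bigl(1+\eps(x_{12}+\tilde x_{12})\bigr)y_1,\qquad
\dot y_2=-\dot y_1+\nu\tilde x_{21},\qquad y(0)=(0,\tilde\xi-\xi),
\]
and $\tilde x_{21}\ge e^{-2T}/2$. This is the forward equation of a two-state chain with a nonnegative source. Hence $y\ge0$, and $y_1\ge c(\tilde\xi-\xi+\int\nu)$ for $t\in I=[T-\frac15,T-\frac1{10}]$, an interval lying strictly to the right of $J$.

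Next, $P=g_{22}-g_{12}$ solves $-\dot P=4-(2+\delta+\eps x_{12})P$ with $P(T)\ge0$. So $P\ge0$, and $P\ge c$ on $I$. On the column of behaviour $2$, the difference $\Delta=\tilde g-g$ solves
\[
-\dot\Delta+\delta\Delta=Q(\tilde x)\Delta+\eps y_1P\,(1,0)^{\top},\qquad\Delta(T)=0 .
\]
By Duhamel's formula, $\Delta_{22}\ge c_1\eps(\tilde\xi-\xi+\int\nu)$ on $J$. This proves \eqref{eq:herd}.

\emph{Step 3: the terminal payoffs and the first solution.} Write $z=z^0+z'+\vartheta(0,0,1,1)$, where $|\vartheta|\le\vartheta_0$ with $\vartheta_0$ small. Let $z'$ range over a fixed three-dimensional cube in $\{z'_{12}=0,\ z'_{22}\ge0\}$, so close to the origin that $|\mathcal M(z^0+z',0,0)|\le\vartheta_0/4$ for all small $\eps,\delta$. The term with $\vartheta$ adds $\vartheta e^{-\delta\sigma}$ to $\hat p$. So $\mathcal M(z,0,0)$ increases in $\vartheta$, with slope between $\frac12$ and $1$. By Fubini's theorem, those $z$ for which
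\[
-c_1\eps/2\le\mathcal M(z,0,0)\le0
\]
form a set of measure at least $c\eps$. For such a $z$, continuity and \eqref{eq:herd} give $\xi\in[0,\frac12]$ with $\mathcal M(z,\xi,0)=0$. For this $\xi$ and $\nu=0$, no switch has positive gain under $\hat g$. So $\hat g$ solves \eqref{eq:hjb}, and $\nu=0$ is a solution.

\emph{Step 4: the second solution.} Keep this $\xi$, and consider the controls with $\int\nu\ge c_2\eps$. By \eqref{eq:herd}, $\mathcal M=\mathcal M(z,\xi,\nu)\ge c_1c_2\eps^2$. Since $g_{21}\ge\hat g_{21}$, we have $p\le\hat p\le\mathcal M$, and
\[
g_{21}-\hat g_{21}\le\int_Jp^+dt\le\mathcal M/5 .
\]
Thus $p\ge\hat p-\mathcal M/5$. As $\hat p''$ is bounded, $p$ is positive on an interval of length at least $c_3\sqrt{\mathcal M}$ around a maximum point of $\hat p$. Every best reply $\nu'$ therefore has $\int\nu'\ge c_3\sqrt{c_1c_2}\,\eps$, which equals $c_2\eps$ if $c_2=c_1c_3^2$. For small $\eps$, our set of controls is nonempty, convex and weak-$*$ closed. Proposition \ref{prop:exist} gives a solution with $\int\nu>0$, and it is pure by Step 1.
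\end{proof}

\begin{remark}
In cases (A) and (B), and in Theorem \ref{thm:unique}, we used only that the interaction term in \eqref{eq:rates} is $\eps$ times a nonnegative Lipschitz function of $x$. Interaction between different levels is therefore allowed there. In particular, case (A) and Theorem \ref{thm:unique} apply to the model of \citet{KM18} for generic rewards, weak interaction and small discounting, with no ordering of the rates.
\end{remark}

\section{Discussion}\label{sec:disc}

In each of our three cases, all equilibria follow the same course. Agents enter a set of states $R$ at an exponential rate, apply a fixed rule there, and may abandon it only during a final period of bounded length. When one behaviour is dominant and switching is expensive, the rule is to keep that behaviour, and this conclusion survives strong interaction and slow execution. When switching is cheap, the rule may tie the behaviour to the level, as with an owner who upgrades a defence only while the computer is infected. Comparing the mean rewards of the behaviours is then not enough to find the turnpike.

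For fixed $\lambda$, generic rewards and weak interaction, the decisions in two equilibria with the same data can differ only in the final period. They can indeed differ there, because a switch that is barely unprofitable may become profitable once others make it. Theorem \ref{thm:unique} and Proposition \ref{prop:sharp} show that, in the worst case, the terminal payoffs for which this happens have measure of exact order $\delta_{int}$.

Some questions remain open. We have not shown that the constant in Theorem \ref{thm:unique} stays bounded as $\lambda\to\infty$, and in case (C) we prove the turnpike property but not uniqueness of the time-dependent solution. We have also not treated large discount rates, or strong interaction without a dominant behaviour.

\end{document}
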